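# Nonparametric regression without decay of correlation: rates for Gaussian copula errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression on an equispaced design when the errors have a Gaussian copula. The correlation matrix is unknown and is restricted only by a positive lower bound on its eigenvalues. Correlations need not decay, and for normal errors no estimator is uniformly consistent. Let the regression and scale functions have known Hölder smoothness $\beta$. Suppose the error density is symmetric, positive, continuous and piecewise smooth, with a jump in some derivative. Then an estimator that knows neither the density, the scale nor the correlations attains the independent-data rate $n^{-\beta/(2\beta+1)}$ up to a power of $\log n$. For Student errors with known degrees of freedom $\nu>1$, $\nu\ne2$, and a known eigenvalue bound, the loss is $n^{o(1)}$. When the score has four moments, we show that unfavourable correlation removes the first $c\log n$ Hermite components of the Fisher information, up to a polynomially small term. Logistic errors therefore lose a power of $n$. For Laplace errors of known scale, the minimax rate is exactly $(\sqrt{\log n}/n)^{\beta/(2\beta+1)}$.

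**Keywords:** nonparametric regression; composite quantile; Gaussian copula; strong dependence; minimax rate

## 1. Introduction

Suppose we observe

$$Y_i=m(x_i)+\sigma(x_i)\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where $m$ and $\sigma$ have smoothness $\beta$, and the errors have a common distribution function $F$ with density $f$. The target is $m(x_0)$ for a fixed $x_0\in(0,1)$.

For independent errors with a regular density, the optimal rate is $n^{-\beta/(2\beta+1)}$ (Stone 1980), and $f$ affects only the constant. Kai, Li, and Zou (2010) improved on local least squares (LS) by combining quantile losses. Zheng, Gallagher, and Kulasekera (2013) added the squared loss and chose the weights from the data. Their aim was a method that works for an unknown symmetric error law, with unequal scales and possibly infinite variance. Young, Shah, and Samworth (2026) recently obtained distributional adaptivity without symmetry. All these methods assume independence.

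Dependence can be much more damaging than a poor choice of loss. Slowly decaying correlations reduce the rate (Hall and Hart 1990; Csörgő and Mielniczuk 1995), and the usual robust losses do not restore it (Beran 1991). When correlations do not decay, kernel estimators need replicated curves to be consistent (Hart and Wehrly 1986). For equicorrelated normal errors even a constant mean cannot be estimated consistently, and the correlation cannot be detected (Hennig 2021). Opsomer, Wang, and Yang (2001) review the difficulty of separating a trend from correlated noise.

In this paper, we show that for many error laws the two can be separated at almost no cost in rate. We assume

$$\epsilon_i=G(Z_i),\qquad G=F^{-1}\circ\Phi,\qquad Z\sim N(0,\Sigma),\qquad \Sigma\in\mathcal S_n(s). \tag{2}$$

Here $\Phi$ is the standard normal distribution function, $0<s<1$, and $\mathcal S_n(s)$ contains **all** correlation matrices with smallest eigenvalue at least $s^2$. There is no assumption of stationarity, mixing or ergodicity. The class includes equicorrelation, unknown clusters, and a single densely sampled Gaussian process with a nugget.

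The attainable rate turns out to depend on the singularities of $G$. A jump in a derivative of a piecewise smooth symmetric density gives the independent-data rate up to logarithms, even when $f$ is unknown. For a known $f$, a complex branch point together with an identifiability condition gives the independent-data exponent. Non-normality alone does not suffice, as the logistic law shows. We also prove a general lower bound, and match it for known piecewise smooth laws with regular tails.

Several ingredients come from earlier work. Efron (2010) and Azriel and Schwartzman (2015) described the empirical distribution of correlated normal variables through Hermite expansions and normal mixtures. Treating incidental parameters through a mixing law goes back to Kiefer and Wolfowitz (1956), and constraining residuals on all intervals follows Davies and Kovac (2001). Identification through a difference in smoothness appears in deconvolution (Butucea and Matias 2005). Goldenshluger, Tsybakov, and Zeevi (2006) located singularities with band-pass kernels. The proof of Lemma A.3 adapts Ostrowski's classical overconvergence argument.

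## 2. Local polynomial regression with varying quantile levels

We first fix notation. Let $\phi=\Phi'$, $p=\lceil\beta\rceil-1$, $h=n^{-1/(2\beta+1)}$ and $u_i=(x_i-x_0)/h$. The window $I=\{i:|u_i|\le1\}$ has $N\asymp nh$ elements. Put $e_n=N^{-1/2}\log n$, and let $\|\cdot\|$ be the supremum norm on $[-1,1]$.

Composite quantile methods rest on sums of the scores $1(r_i\le y)-\tau$, where $r_i$ is a residual and the level $\tau$ is the same for every $i$. Under (2), averages of these scores need not tend to zero. However, we can write

$$Z=s(W+\xi),\qquad W\sim N(0,s^{-2}\Sigma-\mathrm{Id}),\quad \xi\sim N(0,\mathrm{Id}),$$

with $W$ and $\xi$ independent. Given $W$, the errors are independent and

$$\Pr(\epsilon_i\le y\mid W)=\Phi(\Lambda_0(y)-W_i),\qquad \Lambda_0=G^{-1}/s. \tag{3}$$

We therefore give each observation its own quantile levels.

Let $\mathcal L$ be a class of increasing bijections of $\mathbb R$. A *candidate* consists of polynomials $P$ and $S$ of degree at most $p$, with $S>0$ on $[-1,1]$, a function $\Lambda\in\mathcal L$, and numbers $w_i$, $i\in I$. Put $r_i=(Y_i-P(u_i))/S(u_i)$ and $y^\pm=y\pm e_n(1+|y|)$. The candidate is *admissible* if

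$$\sum_{i\in B}1(r_i\le y^-)-Ne_n\ \le\ \sum_{i\in B}\Phi(\Lambda(y)-w_i)\ \le\ \sum_{i\in B}1(r_i\le y^+)+Ne_n \tag{4}$$

for all real $y$ and all sets $B\subset I$ of consecutive indices. Its *size* is

$$\max\Big\{\|P\|,\ \|S\|,\ \|1/S\|,\ N^{-1}\sum_{i\in I}w_i^2\Big\}.$$

Select any admissible candidate whose size is within 1 of the infimum, and define

$$\hat m(x)=P\big((x-x_0)/h\big),\qquad \hat\sigma(x)=S\big((x-x_0)/h\big). \tag{5}$$

If there is no admissible candidate, put $\hat m=0$ and $\hat\sigma=1$.

There is one nuisance parameter per observation, but $\sum_B\Phi(t-w_i)$ is always an entire function of $t$. The $w_i$ therefore cannot move a singularity of the error distribution, whereas a wrong $P$ does move it.

## 3. Asymptotic properties

### 3.1. Regularity conditions

Conditions (A) and (B) hold throughout. The others are used only where stated.

**(A)** The functions $m$ and $\sigma$ and their first $p$ derivatives are bounded by $M>1$. The $p$th derivatives are $(\beta-p)$-Hölder with constant $M$, and $\sigma\ge1/M$.

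**(B)** The density $f$ is positive and locally Lipschitz on $\mathbb R$. We write $\ell=f'/f$.

**(C)** The density $f$ is symmetric about 0. A finite nonempty set of *break points* divides $\mathbb R$ into closed intervals on each of which $f$ is $C^\infty$, and at each break point some derivative jumps. Let $k\ge1$ be the lowest order of a derivative of $f$ that has a jump.

**(D)** Both of the following hold.

- (a) If $\lambda>0$ and $(\delta,\lambda)\ne(0,1)$, there are no nonconstant entire functions $H,\tilde H$ with $H(G^{-1}(\delta+\lambda y))=\tilde H(G^{-1}(y))$ for all real $y$.
- (b) For each real $(v_1,v_2)\ne0$, there are two paths in $\mathbb C$ with a common real starting point and a common endpoint. Along both, $G$ continues analytically with $G'\ne0$, and the two resulting germs of $(v_1+v_2G)/G'$ differ.

**(E)** The derivative of $G^{-1}$ is bounded and Lipschitz. The function $\ell\circ G$ is in $L^4(\phi)$, and its piecewise derivatives up to order $k$ are in $L^2(\phi)$.

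Conditions (B)–(D) require no moments of the errors. In what follows, $F$, $s$, $\beta$ and $M$ are fixed. **Every $O_p$ statement is uniform over $\Sigma\in\mathcal S_n(s)$ and over $m,\sigma$ satisfying (A).**

### 3.2. Unknown error distribution

**THEOREM 3.1** *Assume (A)–(C), and let $\mathcal L$ contain all odd increasing bijections of $\mathbb R$. Then, with $a=2(k+1)(k+2)+2$,*

$$\sup_{|x-x_0|\le h}|\hat m(x)-m(x)|=O_p\big(n^{-\beta/(2\beta+1)}(\log n)^a\big).$$

This estimator depends only on the data and $\beta$. It does not use $F$, its break points, $k$, $\sigma$, $s$ or $\Sigma$. We have not optimised $a$.

### 3.3. Analytic error densities

When $F$ is known, the singularity need not lie on the real line.

**THEOREM 3.2** *Assume (A), (B) and (D). Let $F$ and $s$ be known, and take $\mathcal L=\{\Lambda_0\}$. Then, for every $\eta>0$,*

$$|\hat m(x_0)-m(x_0)|+|\hat\sigma(x_0)-\sigma(x_0)|=O_p\big(n^{-\beta/(2\beta+1)+\eta}\big).$$

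**COROLLARY 3.1** *Theorem 3.2 applies to the Student $t_\nu$ distribution for every $\nu>1$, $\nu\ne2$.*

*Remark 3.1* The proofs of Theorems 3.1 and 3.2 use only conditional independence, Equation (3) and a bound on $\max_iE[W_i^2]$. Thus $W$ may also be non-Gaussian, or an arbitrary bounded function of the design points.

### 3.4. The information lost to correlation

Let $\mathrm{He}_r$ be the Hermite polynomials, normalised to be orthonormal in $L^2(\phi)$. Write

$$\ell\circ G=\sum_{r\ge1}c_r\mathrm{He}_r,\qquad \mathcal I_R=\sum_{r>R}c_r^2 .$$

Then $\mathcal I_0$ is the Fisher information for location.

**THEOREM 3.3** *Assume (B) and $E[\ell(\epsilon_1)^4]<\infty$, and let $\sigma\equiv1$. There are $c,c'>0$ such that, with $J_n=\mathcal I_{\lfloor c\log n\rfloor}+n^{-c}$ and for all large $n$,*

$$\inf_{\tilde m}\ \sup_{m,\ \Sigma\in\mathcal S_n(s)}\ \Pr\Big(|\tilde m-m(x_0)|\ge c'(nJ_n)^{-\beta/(2\beta+1)}\Big)\ge\frac14 .$$

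*Here $m$ ranges over (A), and the infimum covers all estimators, including those that know $F$ and $s$.*

Since $J_n\to0$, none of these laws allows the independent-data rate itself to be attained uniformly in $\Sigma$.

### 3.5. The exact rate

**THEOREM 3.4** *Assume (A)–(C) and (E). Let $\sigma\equiv1$, and let $F$ and $s$ be known. The minimax rate for $m(x_0)$ over $m$ and $\Sigma\in\mathcal S_n(s)$ is*

$$\varrho_n=\left(\frac{(\log n)^{k-1/2}}{n}\right)^{\beta/(2\beta+1)}.$$

*That is, some estimator has error $O_p(\varrho_n)$, and the bound of Theorem 3.3 holds with threshold $c''\varrho_n$ for some $c''>0$.*

The optimal estimator is one Newton step from (5), using a score with no low-frequency content. It is defined in (A8).

## 4. Examples

*Example 4.1* Let $F=\Phi$, $\sigma\equiv1$ and $\Sigma=s^2\mathrm{Id}+(1-s^2)\mathbf 1\mathbf 1^{\mathrm T}$. The Kullback–Leibler divergence between $m\equiv0$ and $m\equiv\delta$ is at most $\delta^2/\{2(1-s^2)\}$ for every $n$. Hence no estimator is consistent.

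*Example 4.2* For the logistic law, $\ell\circ G=1-2\Phi$. This is the image of $-\operatorname{sgn}$ under the Mehler operator with parameter $2^{-1/2}$, so $\mathcal I_R\le2^{-R}$. By Theorem 3.3, every estimator loses a power of $n$.

*Example 4.3* Take a nonnegative combination of the squared loss and shifted check losses, as in Zheng et al. (2013). Suppose it is symmetric and gives positive weight to some check loss. The density proportional to $\exp(-\text{loss})$ satisfies (C) with $k=1$. So does any smooth symmetric density mixed with an arbitrarily small centred Laplace component. Theorem 3.1 covers all these laws with one estimator.

*Example 4.4* The Laplace law and Huber's least favourable law satisfy (C), with $k=1$ and $k=2$ respectively. They also satisfy (E), because in the tails $\ell$ is constant and $(G^{-1})'(y)$ is a multiple of the normal Mills ratio at $|G^{-1}(y)|$. Their minimax rates are those of independent samples of sizes $n/(\log n)^{1/2}$ and $n/(\log n)^{3/2}$.

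## 5. Conclusion

For independent regular errors, exploiting the error distribution improves a constant. Under (2), it can make the difference between inconsistency and nearly the independent-data rate.

The results are asymptotic, assume that $\beta$ is known, and rely on the latent normal component in (3). We do not provide an efficient algorithm for (4). Conditions (C) and (D) are sufficient conditions and do not classify all error laws. It remains open whether the exact logarithmic power in Theorem 3.4 can be attained when $F$ is unknown.

## Appendix 1

Positive constants $c,C$ may change from line to line. They never depend on $n$, $m$, $\sigma$ or $\Sigma$. We use three preliminary facts.

*Normal mixtures.* Let $\mathcal H(K)$ be the set of functions $H(t)=\int\Phi(t-w)\,d\mu(w)$, where $\mu$ is a probability measure with $\int w^2d\mu\le K$. These functions are entire and uniformly bounded on compact subsets of $\mathbb C$. By tightness and Vitali's theorem, $\mathcal H(K)$ is compact under locally uniform convergence. On each real compact set, $H'$, $H$ and $1-H$ are uniformly bounded away from zero. Hence the inverses $H^{-1}$ are analytic and uniformly bounded on a common complex neighbourhood of any compact subinterval of $(0,1)$.

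*Two constants.* Let $D$ be analytic on $|t-t_0|\le R$, with $t_0$ real. Suppose $|D|\le A$ on the real diameter and $|D|\le A/d$ on the disc, where $0<d<1$. Then

$$|D(t)|\le A\,d^{-2|t-t_0|/R}. \tag{A1}$$

This is the two-constants theorem (Ransford 1995, Section 4.3) on each half-disc. The harmonic measure of the semicircle is at most $(4/\pi)\arctan(|t-t_0|/R)$.

*Linearisation.* Put $\Psi=\Lambda_0^{-1}$, so that $\Psi(t)=G(st)$, and define

$$T_{\delta,\lambda}(t)=\Lambda_0(\delta+\lambda\Psi(t)),\qquad d=|\delta|+|\lambda-1|,\qquad v=(\delta,\lambda-1)/d.$$

By (B), $\Lambda_0'$ is locally Lipschitz. Thus, as $d\to0$, uniformly on real compact sets,

$$T_{\delta,\lambda}(t)=t+d\,b_v(t)+O(d^2),\qquad b_v=(v_1+v_2\Psi)/\Psi'. \tag{A2}$$

We now introduce notation for the selected candidate $(P,S,\Lambda,w)$. Let $P_0,S_0$ be the degree $p$ Taylor polynomials of $m,\sigma$ at $x_0$, in the variable $u$. Split $I$ into $L\le N$ consecutive blocks $B_j$ whose sizes differ by at most one. Let $\delta_j$ and $\lambda_j$ be the values of $(P-P_0)/S_0$ and $S/S_0$ at the first point of $B_j$. Put

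$$H_j(t)=|B_j|^{-1}\sum_{i\in B_j}\Phi(t-W_i),\qquad \tilde H_j(t)=|B_j|^{-1}\sum_{i\in B_j}\Phi(t-w_i).$$

Given $K$, call $B_j$ *good* if the averages of $W_i^2$ and $w_i^2$ over it are both at most $8K$.

**LEMMA A.1** *Assume (A), (B) and $\Lambda_0\in\mathcal L$, and fix a large $K$. With probability at least $1-2/(s^2K)-o(1)$, the selected candidate has size at most $K$ and the following hold for all sufficiently large $L\le N$. At least half the blocks are good. For any $\lambda_*>0$, with $\Delta=\|P-P_0\|+\|S-\lambda_*S_0\|$, some good block satisfies*

$$|\delta_j|+|\lambda_j-\lambda_*|\ge c\Delta. \tag{A3}$$

*Moreover, on every good block and for $y$ in any fixed compact set,*

$$|\tilde H_j(\Lambda(y))-H_j(\Lambda_0(\delta_j+\lambda_jy))|\le C\vartheta,\qquad \vartheta=Le_n+\Delta/L. \tag{A4}$$

*The constants may depend on $K$ and the compact set.*

*Proof* With probability tending to one,

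$$\sup_{B,y}\Big|\sum_{i\in B}\{1(\epsilon_i\le y)-\Phi(\Lambda_0(y)-W_i)\}\Big|\le Ne_n. \tag{A5}$$

To see this, condition on $W$. For each of the at most $N^2$ sets $B$, monotonicity reduces the supremum over $y$ to at most $N$ points, with error at most 1. Hoeffding's inequality then bounds the failure probability by $2N^3\exp\{-2(Ne_n-1)^2/N\}$.

The residuals of the candidate $(P_0,S_0,\Lambda_0,W)$ are $(1+O(h^\beta))\epsilon_i+O(h^\beta)$, and $h^\beta=o(e_n)$. By (A5), this candidate is admissible. By Markov's inequality, its size is at most $K-1$ with probability at least $1-2/(s^2K)$. On these events the selected size is at most $K$.

Each block has at least $N/(2L)$ elements. Hence each of the two averages exceeds $8K$ on fewer than $L/4$ blocks. The first points of the good blocks therefore include $p+1$ points whose mutual distances are at least $c$ on the $u$ scale. Lagrange interpolation at these points gives (A3).

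Norms on polynomials of degree at most $p$ are equivalent, so $(P-P_0)/S_0$ and $S/S_0$ are $C\Delta$-Lipschitz. For $i\in B_j$ and bounded $y$, each event $\{r_i\le y^\pm\}$ thus lies between the events

$$\{\epsilon_i\le\delta_j+\lambda_jy-C(e_n+\Delta/L)\}\quad\text{and}\quad\{\epsilon_i\le\delta_j+\lambda_jy+C(e_n+\Delta/L)\}.$$

Now (A4) follows from (4), (A5) and the local Lipschitz property of $H_j\circ\Lambda_0$. ■

**LEMMA A.2** *Assume (B) and (C). Let $J$ be a compact interval whose interior contains the images under $\Lambda_0$ of all break points. Let $(\delta,\lambda)$ range over a compact subset of $\mathbb R\times(0,\infty)$. Let $\chi$ range over functions that are analytic and uniformly bounded on a fixed complex neighbourhood of $J$. Then, for $d>0$,*

$$\sup_J|T_{\delta,\lambda}-\chi|\ge c\,d\,\{\log(2+1/d)\}^{-\kappa},\qquad \kappa=(k+1)(k+2).$$

*Proof* Let $f^{(k)}$ jump at $y_0$, and put $t_0=\Lambda_0(y_0)$. The lowest derivatives of $\Lambda_0$ and $\Psi$ that jump at these points have order $k+1$.

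First let $d$ be small. The right Taylor expansion of $\Psi(t_0+\tau)$ minus the left one is $\alpha\tau^{k+1}+O(\tau^{k+2})$, with $\alpha\ne0$. The corresponding difference for $b_v$ has leading term

$$-\frac{(v_1+v_2y_0)(k+1)\alpha}{\Psi'(t_0)^2}\,\tau^k\quad\text{if }v_1+v_2y_0\ne0,\qquad -\frac{v_2k\alpha}{\Psi'(t_0)}\,\tau^{k+1}\quad\text{otherwise}.$$

The jumps are linear in $v$. By compactness, for each $v$ there is $j\in\{k,k+1\}$ such that $b_v^{(j)}$ has a jump of size at least $c$ at $t_0$.

Put $E=d^{-1}\sup_J|T_{\delta,\lambda}-\chi|$ and $D(t)=(\chi(t)-t)/d$. We may assume $E\le1$. By (A2), $|D-b_v|\le E+Cd$ on $J$. Thus $D$ is bounded on $J$, and $|D|\le C/d$ on a fixed disc about $t_0$. By (A1), $D$ is bounded on the disc of radius $c/\log(1/d)$. Cauchy's estimate gives $|D^{(j+1)}|\le C\log^{k+2}(1/d)$ on the disc of half that radius.

Compare the forward and backward $j$th difference quotients of $b_v$ at $t_0$, with step $\tau=c_1\log^{-(k+2)}(1/d)$. Replacing $b_v$ by $D$ in both gives

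$$c\le C\tau\log^{k+2}(1/d)+C(E+d)\tau^{-(k+1)}.$$

For small $c_1$, the first term is at most $c/2$. Hence $E\ge c\log^{-\kappa}(1/d)$ for all $d$ below some $d_0>0$.

Suppose the bound fails for $d\ge d_0$. By Montel's theorem, some $T=T_{\delta,\lambda}$ with $(\delta,\lambda)\ne(0,1)$ is then real analytic on the interior of $J$. We have $T'>0$ and

$$\Lambda_0(\delta+\lambda y)=T(\Lambda_0(y)).$$

So the increasing map $y\mapsto\delta+\lambda y$ sends the finite set of break points into itself, and hence fixes each of them. In particular $T'(t_0)=\lambda$. Comparing the jumps of the $(k+1)$th derivatives of the two sides at $y_0$ gives $\lambda^{k+1}=\lambda$. Thus $\lambda=1$ and $\delta=0$, a contradiction. ■

*Proof of Theorem 3.1* Work on the event of Lemma A.1, with $L=\lceil(\log n)^{\kappa+1}\rceil$. Fix a good block $B_l$, take $\lambda_*=\lambda_l$, and choose $j$ as in (A3). All $(\delta_j,\lambda_j)$ lie in a compact subset of $\mathbb R\times(0,\infty)$ determined by $K$ and $M$. In particular, $\Delta\le C$ and $\vartheta\to0$.

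Put $\chi_j=\tilde H_j^{-1}\circ H_j$. Apply (A4) to $B_l$ at $y$ and to $B_j$ at $\pm y$. Since $\Lambda$ and $\Lambda_0$ are odd, we obtain, for bounded $y$,

$$\Lambda(y)=\chi_l\big(\Lambda_0(\delta_l+\lambda_ly)\big)+O(\vartheta),\qquad \pm\Lambda(y)=\chi_j\big(\pm\Lambda_0(\pm\delta_j+\lambda_jy)\big)+O(\vartheta).$$

Eliminate $\Lambda(y)$ and substitute $t=\Lambda_0(\delta_l+\lambda_ly)$. With $\lambda=\lambda_j/\lambda_l$ and $\delta_\pm=\pm\delta_j-\lambda\delta_l$, this gives

$$T_{\delta_\pm,\lambda}(t)=\pm\chi_j^{-1}(\pm\chi_l(t))+O(\vartheta),\qquad t\in J.$$

By the facts on $\mathcal H(8K)$, the main term on the right is analytic and uniformly bounded on a fixed neighbourhood of $J$. For one choice of sign, $|\delta_\pm|\ge|\delta_j|$, and then $d\ge c\Delta$ by (A3). If $\Delta\ge1/n$, Lemma A.2 yields

$$c\Delta(\log n)^{-\kappa}\le C(Le_n+\Delta/L).$$

The last term is absorbed on the left for large $n$. In all cases, therefore, $\Delta\le C(\log n)^{2\kappa+1}e_n$. The Taylor remainder of $m$ is $O(h^\beta)$ and $K$ is arbitrarily large, so the theorem follows. ■

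**LEMMA A.3** *Assume (B) and (D). Fix $K$, $\eta\in(0,1)$ and a compact set of values $(\delta,\lambda)$ in $\mathbb R\times(0,\infty)$. There are a compact interval $J$ and $c>0$ such that, for all these values and all $H,\tilde H\in\mathcal H(K)$,*

$$\sup_J|\tilde H-H\circ T_{\delta,\lambda}|\ge c\,d^{1+\eta}.$$

*Proof* Otherwise there are sequences, indexed by $q$, with

$$\sup_{[-q,q]}|\tilde H_q-H_q\circ T_q|<d_q^{1+\eta}/q.$$

Pass to a subsequence along which $H_q\to H$ and $v_q\to v$, and along which $\tilde H_q$ and $(\delta_q,\lambda_q)$ converge. If $\lim d_q>0$, the limit contradicts (D)(a). Hence $d_q\to0$.

The function $D_q=(\tilde H_q-H_q)/d_q$ is entire. By (A2),

$$E_q:=D_q-H_q'b_{v_q}=O(d_q^\eta)\quad\text{on real compact sets}.$$

For every fixed $R$, $D_q$ is therefore $O(1)$ on $[-R,R]$, and it is $O(1/d_q)$ on $|t|\le R$. Applying (A1) with arbitrarily large $R$ gives $|D_q|\le d_q^{-o(1)}$ on every compact subset of $\mathbb C$.

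Take the two paths given by (D)(b) for $v$, rescaled by $1/s$. Along each, $E_q$ continues analytically through a fixed finite chain of discs, on which $|E_q|\le d_q^{-o(1)}$. By (A1), $E_q$ is bounded by a positive power of $d_q$ on a small disc about the real starting point. Hadamard's three-circles theorem carries such a bound along the chain, with a smaller positive power at each step.

Thus both continuations of $E_q$ tend to zero near the common endpoint. Subtract them. The single-valued function $D_q$ cancels, so the two germs of $H'b_v$ coincide. Since $H'\not\equiv0$, this contradicts (D)(b). ■

*Proof of Theorem 3.2* Fix a small $\eta>0$. Use Lemma A.1 with $\lambda_*=1$ and $L=\lceil n^{2\eta}\rceil$. Since $\Lambda=\Lambda_0$, Equation (A4) says that $|\tilde H_j-H_j\circ T_{\delta_j,\lambda_j}|\le C\vartheta$ on any fixed compact interval. Lemma A.3 and (A3) give

$$c\Delta^{1+\eta}\le C(Le_n+\Delta/L).$$

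If $\Delta\ge1/n$, the left side is at least $c\Delta n^{-\eta}$. In all cases, therefore, $\Delta\le Cn^{3\eta}e_n$ for large $n$. Since $\eta$ and $K$ are arbitrary, the proof is complete. ■

*Proof of Corollary 3.1* We verify (D). Rescaling the errors does not affect it, so take $f(y)\propto(1+y^2)^{-(\nu+1)/2}$.

*Step 1: the normal tail.* Let $Q=-\log(1-\Phi)$ on $\operatorname{Re}z>0$. There,

$$\frac{1-\Phi(z)}{\phi(z)}=\int_0^\infty e^{-zt-t^2/2}\,dt=\int_{\mathbb R}\frac{\phi(t)}{z+\mathrm it}\,dt.$$

This ratio has positive real part and equals $1/Q'$. Hence $Q$ is well defined and univalent on the half-plane. Integration by parts shows that the ratio is $z^{-1}+O(|z|^{-2})$, so $Q(z)\to\infty$ as $z\to\infty$.

On the imaginary axis $\operatorname{Re}(1-\Phi)=1/2$, so $\operatorname{Re}Q\le\log2$ and $|\operatorname{Im}Q|<\pi/2$. The boundary of the image of $Q$ therefore misses the connected set

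$$\Omega=\{w:\operatorname{Re}w>\log2\}\cup\{w:\operatorname{Im}w>\pi/2\}.$$

The image meets $\Omega$, and so contains it.

*Step 2: continuation of $G^{-1}$.* For $y>1$ we have $\bar F(y):=1-F(y)=y^{-\nu}g(y^{-2})$, where $g$ is analytic near 0 and $g(0)g'(0)\ne0$. Move $y$ from a large positive value along an upper semicircle to a large negative value, and then to the right along the real axis.

The continuation of $-\log\bar F$ along this path has nonzero derivative and stays in $\Omega$. On the last leg it equals $\mathrm i\nu\pi-\log F(y)$. So $G^{-1}=Q^{-1}\circ(-\log\bar F)$ continues with nonzero derivative, and on the last leg it equals $\zeta(\bar F(y))$, where

$$\zeta(x)=Q^{-1}\big(\mathrm i\nu\pi-\log(1-x)\big)$$

is conformal near $x=0$. For large $y$, put $x=\bar F(y)$. Then $1/y$ is an odd convergent power series in $x^{1/\nu}$ with nonzero linear term.

*Step 3: condition (D)(b).* By Step 2, $G$ continues along the image of this path, and then around a small circle about $\zeta(0)$, with $G'\ne0$. At $z=\zeta(x)$,

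$$\frac{v_1+v_2G}{G'}=-x\zeta'(x)\Big(v_2+\frac{v_1}y\Big)\Big(\nu+\frac{2g'(0)}{g(0)}\,y^{-2}+\cdots\Big).$$

The last two factors form a power series in $x^{1/\nu}$. Its coefficient of $x^{1/\nu}$ is nonzero if $v_1\ne0$, and its coefficient of $x^{2/\nu}$ is nonzero if $v_1=0$. Neither exponent is an integer, so one circuit changes the germ.

*Step 4: condition (D)(a).* Suppose the identity in (D)(a) holds. Continue it along the path of Step 2. For a large semicircle, the image of this path under $y\mapsto\delta+\lambda y$ is of the same kind. Hence

$$H(\zeta(x'))=\tilde H(\zeta(x)),\qquad x'=\bar F(\delta+\lambda y)\sim\lambda^{-\nu}x\quad(y\to\infty).$$

The functions $H\circ\zeta$ and $\tilde H\circ\zeta$ thus take the same value at 0, with the same multiplicity. Subtracting that value and extracting roots shows that $x'$ is an analytic function of $x$ at 0. Since $\nu>1$, it follows that

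$$x'/x=\lambda^{-\nu}+a_1y^{-\nu}+o(y^{-2})$$

for some $a_1$. Direct expansion gives $x'/x=\lambda^{-\nu}\{1-\nu\delta/(\lambda y)+O(y^{-2})\}$, so $\delta=0$. The coefficient of $y^{-2}$ is then $\lambda^{-\nu}(\lambda^{-2}-1)g'(0)/g(0)$. It must vanish because $\nu\ne2$, so $\lambda=1$. ■

*Proof of Theorem 3.3* In this proof, let $h=(nJ_n)^{-1/(2\beta+1)}$, and let $N$ be the size of the corresponding window. Put $\alpha=2\beta/(2\beta+1)$. For small $c$, we have $h\to0$ and $N\gtrsim n^\alpha$.

Compare $m_0=0$ with $m_1(x)=\delta g((x-x_0)/h)$. Here $g$ is a smooth bump supported in $[-1,1]$ with $g(0)=1$, and $\delta=c_1h^\beta$. For small $c_1$, both functions satisfy (A). Write $a_i=m_1(x_i)$.

*Step 1: a prior on $\Sigma$.* Let $\rho=\min\{1/4,(1-s^2)^{1/2}\}$ and $L=\lfloor n^{\alpha/4}\rfloor$. Split the window into $L$ nearly equal blocks $B_j$. Give each block $L$ independent standard normal factors $\omega_{j1},\dots,\omega_{jL}$.

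Independently, each $i\in B_j$ is unlabelled with probability $1/2$, and otherwise receives a uniform label $l\in\{1,\dots,L\}$. Put $Z_i=\rho\omega_{jl}+(1-\rho^2)^{1/2}\xi_i$ if $i$ has label $l$. Put $Z_i=\xi_i$ for all other indices, including those outside the window. Given the labels, $Z$ is Gaussian with correlation matrix in $\mathcal S_n(s)$. It therefore suffices to bound the total variation distance between $\epsilon$ and $\epsilon+a$ under this mixture.

Given only the factors, the $Z_i$ are independent. For $i\in B_j$ the density is $\phi q_j$, where

$$q_j(z)=\frac12+\frac1{2L}\sum_l\Gamma(z,\omega_{jl})\ge\frac12,\qquad \Gamma(z,\omega)=\sum_{r\ge0}\rho^r\mathrm{He}_r(z)\mathrm{He}_r(\omega).$$

Here $\Gamma$ is Mehler's kernel, so $\phi(z)\Gamma(z,\omega)$ is the $N(\rho\omega,1-\rho^2)$ density. Define $\mathcal D\psi=(\phi\psi)'/\phi$ and $b=1/G'$. Then

$$\partial_\omega\Gamma=-\rho\,\mathcal D_z\Gamma,\qquad \mathcal D\,\mathrm{He}_{r-1}=-\sqrt r\,\mathrm{He}_r,\qquad \mathcal Db=\ell\circ G.$$

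Since $\Gamma\le C\exp\{\rho(z^2+\omega^2)/(2+2\rho)\}$, the functions $\Gamma$, $\partial_z\Gamma$ and $\mathcal D_z\Gamma$ are in $L^4(\phi\otimes\phi)$. Integrating $(\phi b)'=\phi\cdot(\ell\circ G)$ from the nearer tail and using Hölder's inequality gives $\phi(z)b(z)\le C\{1-\Phi(|z|)\}^{3/4}$. Hence $b\in L^4(\phi)$.

*Step 2: moving the factors.* Let $\pi$ be the joint density of $(\epsilon,\omega)$. Its score in the direction $a$ is

$$U=\sum_j\sum_{i\in B_j}a_iU_i,\qquad U_i=\frac{\mathcal D(bq_j)}{q_j}(Z_i).$$

For $R\ge1$, set $\psi=-2\sum_{r=1}^Rc_r\rho^{-r}r^{-1/2}\mathrm{He}_{r-1}$ and $V_{jl}=\pi^{-1}\partial_{\omega_{jl}}\{\psi(\omega_{jl})\pi\}$. Integration in $\omega_{jl}$ gives $E[V_{jl}\mid\epsilon]=0$.

Let $\bar a_j$ be the average of $a_i$ over $B_j$, and put $U^*=U+\sum_{j,l}\bar a_jV_{jl}$. The marginal score of $\epsilon$ in the direction $a$ is $E[U^*\mid\epsilon]$. Integrating along the translation gives

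$$\mathrm{TV}(\epsilon,\epsilon+a)\le\tfrac12\{E(U^*)^2\}^{1/2}. \tag{A6}$$

The identities of Step 1 give

$$U^*=\sum_j\sum_{i\in B_j}(a_i-\bar a_j)U_i+\sum_{j,l}\bar a_j\,\mathcal D\psi(\omega_{jl})+\sum_j\bar a_j\sum_{i\in B_j}\frac{A_j}{q_j}(Z_i), \tag{A7}$$

where

$$A_j(z)=\frac1{2L}\sum_l\mathcal D_z\Big[b(z)\{1+\Gamma(z,\omega_{jl})\}-\rho\,\psi(\omega_{jl})\Gamma(z,\omega_{jl})\Big].$$

*Step 3: second moments.* The function $A_j$ is an average of $L$ independent and identically distributed elements of $L^2(\phi)$. By the choice of $\psi$, their mean is $\sum_{r>R}c_r\mathrm{He}_r$.

Polynomials of degree at most $R$ satisfy $\|\psi\|_{L^4(\phi)}\le3^{R/2}\|\psi\|_{L^2(\phi)}$ (Janson 1997, Chapter 5). With the fourth-moment bounds of Step 1, this gives

$$E\int A_j^2\phi\le\mathcal I_R+C^R/L.$$

Since $q_j\ge1/2$, the second moment of $(A_j/q_j)(Z_i)$ is at most twice this bound. In the same way, $EU_i^2\le C$. Also $E\{\mathcal D\psi(\omega_{jl})\}^2\le C^R$.

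Given $\omega$, the first and third sums in (A7) each have independent centred terms. The second sum has independent centred terms unconditionally. Since $|a_i-\bar a_j|\le C\delta/L$,

$$E(U^*)^2\le C\delta^2\big\{N/L^2+L^2C^R+N(\mathcal I_R+C^R/L)\big\}.$$

Take $R=\lfloor c\log n\rfloor$, with $c\le\alpha/8$ so small that $C^R\le n^{\alpha/8}$. Then $E(U^*)^2\le C\delta^2NJ_n\le Cc_1^2$. For small $c_1$, the distance in (A6) is at most $1/2$. Any estimator then errs by at least $\delta/2$, with probability at least $1/4$, under one of the two mixtures. The same holds for some $\Sigma$ in the support of the prior. ■

*Proof of Theorem 3.4* *Lower bound.* By (C) and (E), the $(k-1)$th derivative of $\ell\circ G$ is a finite step function plus a function with a weak derivative in $L^2(\phi)$. The $r$th Hermite coefficient of $1(z>z_0)$ is $\phi(z_0)\mathrm{He}_{r-1}(z_0)/\sqrt r$, and $\mathrm{He}_r(z_0)=O(r^{-1/4})$ for fixed $z_0$ (Szegő 1975, Section 8.22). The squared coefficients of this derivative beyond degree $R$ therefore sum to $O(R^{-1/2})$. Since $\mathrm{He}_r'=\sqrt r\,\mathrm{He}_{r-1}$, we obtain $\mathcal I_R=O(R^{-k+1/2})$. Now apply Theorem 3.3.

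*The score.* Let $t_0$ be as in Lemma A.2. The bounded function $1/\Psi'$ has a jump in its $k$th derivative at $t_0$, and none of lower order. Choose a real Schwartz function $g_0$ whose Fourier transform is supported in $[-2,-1]\cup[1,2]$ and which satisfies $\int_0^\infty t^kg_0'(t)\,dt\ne0$. This is possible because the Fourier transform of $t_+^k$ does not vanish away from the origin. Put

$$\gamma=2\sqrt{\log n},\qquad \psi(y)=g_0\big(\gamma(\Lambda_0(y)-t_0)\big).$$

By (E), $|\psi'|\le C\gamma$ and $\psi'$ is $C\gamma^2$-Lipschitz. Uniformly in $W_i$, and for some $c_0\ne0$,

$$E[\psi(\epsilon_i)\mid W]=O(n^{-2}),\qquad E[\psi^2(\epsilon_i)\mid W]\le C/\gamma,$$

$$E[\psi'(\epsilon_i)\mid W]=\gamma^{-k}\{c_0\phi(t_0-W_i)+O(1/\gamma)\}.$$

The first bound holds because convolution with $\phi$ damps all the frequencies present by at least $e^{-\gamma^2/2}$. The second holds because $\phi$ is bounded.

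For the third, the expectation is the integral of $g_0'(x)$ against $\phi(t-W_i)/\Psi'(t)$, evaluated at $t=t_0+x/\gamma$. Uniformly in $W_i$, this last function is a polynomial in $t-t_0$, plus a fixed nonzero multiple of $\phi(t_0-W_i)(t-t_0)_+^k$, plus $O(|t-t_0|^{k+1})$. The polynomial is annihilated by $g_0'$.

*The estimator.* Let $h_*=\varrho_n^{1/\beta}$. All sums below run over the $N_*$ indices with $|x_i-x_0|\le h_*$. Let $X_i$ be the vector of powers $((x_i-x_0)/h_*)^j$, $0\le j\le p$. Take $\hat m$ from Theorem 3.1, put $\hat\epsilon_i=Y_i-\hat m(x_i)$, and define

$$\hat A=\sum X_iX_i^{\mathrm T}\psi'(\hat\epsilon_i),\qquad \hat\theta=\hat A^{-1}\sum X_i\psi(\hat\epsilon_i),\qquad \hat m_*=\hat m(x_0)+\hat\theta_0. \tag{A8}$$

Set $\hat\theta=0$ if $\hat A$ is singular.

*Upper bound.* Write $m(x_i)-\hat m(x_i)=X_i^{\mathrm T}\theta+R_i$, where $R_i=O(\varrho_n)$ is the deterministic Taylor remainder. Then $\theta_0=m(x_0)-\hat m(x_0)$. Since $h_*/h$ is a power of $\log n$, Theorem 3.1 gives $|\theta|=O_p(\varrho_n\log^Cn)$.

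The Lipschitz bound on $\psi'$ and Chebyshev's inequality, applied given $W$, yield

$$\gamma^kN_*^{-1}\hat A=c_0N_*^{-1}\sum X_iX_i^{\mathrm T}\phi(t_0-W_i)+o_p(1).$$

With probability at least $1-C/K$, at least half of the indices have $W_i^2\le K$. A polynomial of degree at most $p$ with a unit coefficient vector exceeds some $c>0$ in absolute value on three quarters of the grid, by Lagrange interpolation. On this event, the smallest eigenvalue of $N_*^{-1}\sum X_iX_i^{\mathrm T}\phi(t_0-W_i)$ is therefore at least some $c(K)>0$. Hence $\hat A^{-1}=O_p(\gamma^k/N_*)$.

Taylor expansion of $\psi$ gives

$$\hat A(\hat\theta-\theta)=\sum X_i\psi(\epsilon_i)+\sum X_iR_i\psi'(\epsilon_i)+O_p(N_*\varrho_n^2\log^Cn).$$

By conditional independence and the three moment bounds, the first sum is $O_p((N_*/\gamma)^{1/2})$ and the second is $O_p(N_*\gamma^{-k}\varrho_n)$. The remainder is negligible. Therefore

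$$\hat m_*-m(x_0)=\hat\theta_0-\theta_0=O_p\big(\gamma^{k-1/2}N_*^{-1/2}+\varrho_n\big)=O_p(\varrho_n).\qquad ■$$
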